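# A short proof of cubic convergence for the optimal quotient iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Huhtanen and Kotila proved that their optimal quotient iteration converges locally cubically, in direction, to an eigenvector belonging to a simple, finite and nonzero eigenvalue. The pencil is assumed to be nonsingular and diagonalizable by a unitary matrix from the left and an invertible matrix from the right. This theorem is given a short, self-contained proof. The right-hand side of the shifted linear system is orthogonal to the residual, and this makes the new error an exact product of three small factors. No expansion of the quotient is needed. Its quadratic accuracy, on which the original proof rests, follows as a by-product.

**Keywords** Generalized eigenvalue problem · Optimal quotient · Rayleigh quotient iteration · Cubic convergence

**Mathematics Subject Classification** 65F15, 15A22

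## 1 Introduction

Consider the eigenvalue problem

$$Mx=\lambda Nx \tag{1.1}$$

with $M,N\in\mathbb C^{n\times n}$. It is called nonsingular if some linear combination of $M$ and $N$ is invertible. To an approximate eigenvector $q$ with $q^*N^*Mq\neq0$, Huhtanen and Kotila [3] assign the optimal quotient

$$l=\frac{q^*N^*Mq}{|q^*N^*Mq|}\,\frac{\|Mq\|}{\|Nq\|} \tag{1.2}$$

and a unit vector $z$ midway between the lines spanned by $Mq$ and $Nq$; see (2.1). One step of their iteration solves

$$(M-lN)\hat q=z \tag{1.3}$$

and replaces $q$ with $\hat q/\|\hat q\|$. Their main theorem [3, Theorem 3.1] concerns nonsingular problems for which $UMY^{-1}$ and $UNY^{-1}$ are diagonal, with $U$ unitary and $Y$ invertible. It states that the convergence is cubic near an eigenvector whose eigenvalue is simple, finite and nonzero.

The proof in [3] has three stages. First the phase and the modulus in (1.2) are expanded separately to show that $l$ is quadratically accurate [3, Theorem 2.5]. Then the phase and the two normalized vectors making up $z$ are expanded, with the remainders sorted by order and direction. Finally these expansions are carried through the nearly singular system (1.3). This appears to be the only earlier proof; the later paper [4] quotes the rate from [3].

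The proof below replaces all these expansions with the orthogonality relation

$$z^*(M-lN)q=0. \tag{1.4}$$

In suitable coordinates, $M-lN$ has a scalar block $\delta$ and a block $\Delta$, while $q$ and $z$ are multiples of $(1,x)$ and $(1,y)$ with $x$ and $y$ small. Then (1.3) says that the new error is $\delta\Delta^{-1}y$, and (1.4) says that $\delta=-y^*\Delta x$. So the new error is exactly

$$-(y^*\Delta x)\,\Delta^{-1}y,$$

which is of third order.

The ingredients are classical. Following the ratio of the unwanted components to the wanted one is the usual way of analyzing the Rayleigh quotient iteration; see [7, Chapter 4]. That the error of a two-sided quotient is a product of a left and a right error goes back to Ostrowski [5]; see also [6] and [2]. For one-sided iterations in which the structure of the problem supplies the left vector, see [1, Section 7]. The relation (1.4) is from [3], where it is used to derive the formula (1.2) but not in the convergence proof. The contribution here is to argue from this relation instead of the formula. No result from these works is assumed.

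In Section 2 the vector $z$ is defined and (1.4) is checked. Section 3 contains the theorem and its proof, followed by two corollaries and an example.

## 2 Orthogonality of the residual

Norms are Euclidean throughout. Assume $q^*N^*Mq\ne0$ and, as in [3], put

$$w_1=\frac{Mq}{\|Mq\|},\qquad w_2=\frac{Nq}{\|Nq\|},\qquad \omega=\frac{w_1^*w_2}{|w_1^*w_2|},\qquad z=\frac{\omega w_1+w_2}{\sqrt{2+2|w_1^*w_2|}}. \tag{2.1}$$

The relation (1.4) expresses that the diagonals of a rhombus are perpendicular.

**Proposition 2.1** *The vector $z$ has unit length and satisfies* (1.4).

*Proof* The unit vectors $\omega w_1$ and $w_2$ have the real inner product $|w_1^*w_2|$. Hence their sum has squared length $2+2|w_1^*w_2|$ and is orthogonal to their difference. Since $l=\overline\omega\,\|Mq\|/\|Nq\|$, the residual $(M-lN)q=\overline\omega\,\|Mq\|\,(\omega w_1-w_2)$ is a multiple of this difference. ∎

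## 3 Cubic convergence of the optimal quotient iteration

The following is [3, Theorem 3.1].[^1] The constants implied by $O(\cdot)$ do not depend on $q$.

**Theorem 3.1** *Assume* (1.1) *is nonsingular and $UMY^{-1}$ and $UNY^{-1}$ are diagonal, where $U$ is unitary and $Y$ is invertible. Let $v$ be a unit vector with $Mv=\lambda Nv$, where $\lambda\notin\{0,\infty\}$ and $\dim\ker(M-\lambda N)=1$. If $\varepsilon=\|q-v\|$ is small enough, then $l$ and $z$ are defined. Moreover, either $l=\lambda$, or* (1.3) *has a unique solution $\hat q$ and*

$$\left\|e^{i\theta}\frac{\hat q}{\|\hat q\|}-v\right\|=O(\varepsilon^3)$$

*for a suitable $\theta\in\mathbb R$.*

*Proof* Exactly one diagonal entry of $U(M-\lambda N)Y^{-1}$ vanishes. By permuting the rows of $U$ and $Y$ and scaling $Y$, we may assume it is the first and $Yv=e_1$. Nonsingularity gives $Nv\neq0$, so $UNv$ and $UMv=\lambda UNv$ are nonzero multiples of $e_1$. At $q=v$ we have $q^*N^*Mq=\lambda\|Nv\|^2\ne0$ and $l=\lambda$. By continuity, $l$ and $z$ are defined for $q$ near $v$, and

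$$U(M-lN)Y^{-1}=\begin{bmatrix}\delta&0\\0&\Delta\end{bmatrix}\qquad\text{with }\Delta\text{ and }\Delta^{-1}\text{ bounded.} \tag{3.1}$$

Here $\delta$ is a scalar with $|\delta|=\|(M-lN)v\|=|\lambda-l|\,\|Nv\|$.

The last $n-1$ entries of $Uw_1$ and $Uw_2$ are $O(\varepsilon)$. By (2.1), so are those of the unit vector $Uz$, whose first entry therefore has modulus close to one. Also $Yq=e_1+O(\varepsilon)$. Thus, with nonzero scalars $\alpha$ and $\beta$,

$$Yq=\alpha\begin{bmatrix}1\\x\end{bmatrix},\qquad Uz=\beta\begin{bmatrix}1\\y\end{bmatrix},\qquad x,y=O(\varepsilon). \tag{3.2}$$

Since $U$ is unitary, inserting (3.1) and (3.2) into (1.4) gives

$$\delta=-y^*\Delta x. \tag{3.3}$$

If $l\neq\lambda$, then $\delta\ne0$ and (1.3) has a unique solution, given by

$$\frac{\delta}{\beta}\,\hat q
=Y^{-1}\begin{bmatrix}1\\ \delta\Delta^{-1}y\end{bmatrix}
=v-(y^*\Delta x)\,Y^{-1}\begin{bmatrix}0\\ \Delta^{-1}y\end{bmatrix}
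=v+O(\varepsilon^3). \tag{3.4}$$

This vector has length $1+O(\varepsilon^3)$. Normalizing it proves the claim with $\theta=\arg(\delta/\beta)$. ∎

Multiplying $q$ by a unimodular scalar leaves $l$ unchanged and multiplies $z$ and $\hat q$ by that scalar. The estimate can therefore be applied step after step, giving local cubic convergence of the directions of the iterates.

The accuracy of the quotient [3, Theorem 2.5] can be read off from the same proof.

**Corollary 3.1** *In the setting of Theorem 3.1, $|l-\lambda|=O(\varepsilon^2)$.*

*Proof* By (3.3), $|l-\lambda|\,\|Nv\|=|y^*\Delta x|$. ∎

It was never used that $\Delta$ is diagonal. Consequently it suffices that $Nv$ be a left eigenvector, and the other eigenvalues may even be defective.

**Corollary 3.2** *Theorem 3.1 and Corollary 3.1 remain true if the assumption on $U$ and $Y$ is replaced with $(Nv)^*(M-\lambda N)=0$, the other assumptions being kept.*

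*Proof* Put $u=Nv/\|Nv\|$ and take a unitary $U$ with $Uu=e_1$. Since $u^*Nv\neq0$, the vector $v$ followed by a basis of $\ker(u^*N)$ forms the columns of an invertible matrix $Y^{-1}$. Both $Mv$ and $Nv$ are multiples of $u$, and $u^*M=\lambda u^*N$. Hence $UMY^{-1}$ and $UNY^{-1}$ are block diagonal with blocks of orders $1$ and $n-1$. The first block of $U(M-\lambda N)Y^{-1}$ is zero, so the second is invertible because the kernel is one dimensional. Thus (3.1) holds by continuity, and the rest of the argument is unchanged. ∎

The exponent in Theorem 3.1 cannot be improved, and neither the factor $e^{i\theta}$ nor the condition $\lambda\neq0$ can be dropped.

*Example 3.1* Let $n=2$, $N=U=Y=I$, $v=e_1$ and $q=(1,x)^T/\sqrt{1+x^2}$ with $x>0$. Now $\Delta$ is a scalar and cancels in (3.4), so that $\hat q$ is a multiple of $(1,-|y|^2x)^T$.

For $M=\operatorname{diag}(1,2)$, the vector $z$ bisects the angle between $(1,x)^T$ and $(1,2x)^T$. Thus $x<y<2x$, and the new error $|y|^2x$ lies between $x^3$ and $4x^3$. Moreover $\beta>0$ and $\delta=1-l<0$, so $\hat q/\|\hat q\|\to-v$ as $x\to0$.

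For $M=\operatorname{diag}(0,1)$ we have $\lambda=0$. Since $0<l<1$, the formula for $\hat q$ is still valid. But now $z$ bisects the angle between $(1,x)^T$ and $(0,1)^T$. Hence $y>1$ and the step increases the error.

## Conclusions

The cubic convergence theorem of Huhtanen and Kotila follows from the two roles of the vector $z$, which under their assumptions approximates a left eigenvector. As the test vector in (1.4), it makes the error of the shift a product of two small factors. As the right-hand side in (1.3), it supplies the third. Apart from (1.4), only the continuity of the optimal quotient at the eigenvector is needed.

## References

1. Absil, P.-A., Van Dooren, P.: Two-sided Grassmann–Rayleigh quotient iteration. Numer. Math. **114**, 549–571 (2010)
2. Hochstenbach, M.E., Sleijpen, G.L.G.: Two-sided and alternating Jacobi–Davidson. Linear Algebra Appl. **358**, 145–172 (2003)
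3. Huhtanen, M., Kotila, V.: Optimal quotients for solving large eigenvalue problems. BIT Numer. Math. **59**, 125–154 (2019)
4. Huhtanen, M., Kotila, V., Uusitalo, P.: Fastest quotient iteration with variational principles for self-adjoint eigenvalue problems. arXiv:2409.14790 (2024)
5. Ostrowski, A.M.: On the convergence of the Rayleigh quotient iteration for the computation of the characteristic roots and vectors. III. Arch. Rational Mech. Anal. **3**, 325–340 (1959)
6. Parlett, B.N.: The Rayleigh quotient iteration and some generalizations for nonnormal matrices. Math. Comp. **28**, 679–693 (1974)
7. Parlett, B.N.: The Symmetric Eigenvalue Problem. Classics in Applied Mathematics 20, SIAM, Philadelphia (1998)

[^1]: Three points implicit in that statement are spelled out here. Nonsingularity is the standing assumption of [3, Section 2]. The factor $e^{i\theta}$ appears in the last line of the proof in [3]. If $l=\lambda$, then (1.3) is singular and the iteration stops with the exact eigenvalue, the kernel of $M-lN$ being spanned by $v$.
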